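# Convergence and over-relaxation for the perturbed spatial median

Claude

*Autonomous unpublished manuscript*

**Abstract**

The over-relaxed Weiszfeld algorithm for the perturbed spatial median of incomplete data is analysed with no restriction on how the data overlap. For semi-algebraic, and more generally definable, perturbations, the whole sequence of iterates is shown to converge. For any convex perturbation, a limit of the iterates and subgradients is shown to be critical if the step sizes do not exceed $1+1/\sqrt\kappa$, where the overlap index $\kappa$ is at most the dimension. An example shows that this fails beyond $1+1/(\sqrt\kappa-1)$. The results are applied to two clustering problems.

**Keywords:** Weiszfeld algorithm, over-relaxation, diff-convex, incomplete data, multisource Weber problem

**Mathematics subject classification:** 90C26, 90B85, 65K05

## 1 Introduction

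The subject of this paper is the convergence of a Weiszfeld-type method for the problem

$$\min_{p\in\mathbb R^m}\Big(\sum_{i=1}^n\|W_i(p-a_i)\|-\nu(p)\Big).\tag{1}$$

Here $\nu$ is convex, and the diagonal matrices $W_i$ record the weights and missing fields of the vertices $a_i$. Valkonen and Kärkkäinen [16] introduced (1) as the problem of the *perturbed spatial median*, and showed that it covers several clustering problems. They proposed a successive over-relaxation (SOR) variant of the Weiszfeld algorithm for it, with step sizes $1\le\omega_r\le\bar\omega<2$.

Their convergence theorem [16, Theorem 2] says that *if* the iterates and the chosen subgradients of $\nu$ converge, then the limit is critical. It requires that the data do not overlap: terms of (1) that vanish at a common point must involve disjoint sets of coordinates. Under the same standing assumption on the iterates, we prove the following in Theorem 1.

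- If $\nu$ is definable, as it is in the clustering applications of [16], then the iterates do converge, along a path of finite length. This holds for all data and all $\bar\omega<2$.
- The non-overlap condition can be replaced by $\bar\omega\le1+1/\sqrt\kappa$, for an explicit overlap index $\kappa\in\{1,\dots,m\}$. Non-overlapping data have $\kappa=1$, so the earlier theorem is a special case.

We also show that any constant step size in $(1+1/(\sqrt\kappa-1),2)$ can lead to a non-optimal limit, already for $\nu=0$. The supremum of the safe step sizes is therefore $1+\kappa^{-1/2}+O(\kappa^{-1})$.

For complete data and $\nu=0$, the theory goes back to Weiszfeld [17] and Kuhn [8], and for longer steps to Ostresh [11]; see the survey [1]. The singular points are then isolated, and one shows that a non-optimal vertex deflects the iterates. Neumayer et al. [10] combine this idea with the Kurdyka–Łojasiewicz inequality for a non-convex problem that also has finitely many singular points. Incomplete data are treated in [14], and by a stochastic gradient method in [6]. The algorithm is moreover a form of iteratively reweighted least squares, for which guarantees commonly rely on smoothing [5] or damping [13]. We use neither.

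Our proof of finite length adapts Kurdyka's argument [9] to the singular metric of the method. The closest precedents are the scaled Kurdyka–Łojasiewicz inequalities of Chen and So [4] and Chen, Fan and So [3], for Bregman methods with separable kernels. As in those works, such an inequality does not make the limit critical. Criticality is the main difficulty here, since coupled distances can vanish at unrelated rates and an over-relaxed step can nearly cancel a coordinate. We handle it by an induction over the orders of magnitude of the distances.

Section 2 recalls the method and proves the convergence theorem. Section 3 applies it to clustering, and Section 4 gives two counterexamples. Section 5 extends the theorem to non-diagonal weights and lists what remains open. Two auxiliary estimates are proved in Appendices A and B.

## 2 The perturbed spatial median

Let $W_1,\dots,W_n$ be non-zero diagonal positive-semidefinite matrices whose ranges $\mathcal R(W_i)$ span $\mathbb R^m$. Let $\nu:\mathbb R^m\to\mathbb R$ be convex. We write $d_i(p)\triangleq\|W_i(p-a_i)\|$, $f\triangleq\sum_id_i$, $f_\nu\triangleq f-\nu$, and $\pi(p)\triangleq\{i\mid d_i(p)=0\}$. Further,

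$$g_\pi(p)\triangleq\sum_{i\notin\pi(p)}\frac{W_i^TW_i(p-a_i)}{d_i(p)},\qquad S_\pi(p)\triangleq\sum_{i\notin\pi(p)}\frac{W_i^TW_i}{d_i(p)}.$$

The transposes are kept for use in Section 5. For an index set $K$, put

$$N_K(z)\triangleq\sum_{k\in K}\|W_kz\|,\qquad G_K\triangleq\Big\{\sum_{k\in K}W_k^Ty_k\ \Big|\ \|y_k\|\le1\Big\}.$$

The set $G_K$ has support function $N_K$. It is the unit ball of the norm $N_K^*(b)\triangleq\max\{b^Tz\mid N_K(z)\le1\}$ on $E_K\triangleq\sum_{k\in K}\mathcal R(W_k^T)$, and

$$\partial f(p)=g_\pi(p)+G_{\pi(p)}.\tag{2}$$

As in [16], we fix an outer-semicontinuous mapping $\mathcal D\nu$ with $\emptyset\ne\mathcal D\nu(p)\subset\partial\nu(p)$. A point $p$ is *$\mathcal D$-critical* if $\partial f(p)\cap\mathcal D\nu(p)\ne\emptyset$.

### 2.1 The method and its descent

**Algorithm 1** (The perturbed SOR-Weiszfeld method [16]). Starting from $p_0$, repeat the following for $r=0,1,\dots$

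1. Choose $v_r\in\mathcal D\nu(p_r)$ and $\omega_r\in[1,2)$. Let $\bar\rho_r$ be the orthogonal projection onto $V_r\triangleq\bigcap_{k\in\pi(p_r)}\ker W_k$.
2. If $V_r^\perp$ contains a direction of descent for $p\mapsto f(p)-v_r^Tp$ at $p_r$, let $\tilde z_r$ be one, scaled as in [16, Lemma 1]. Otherwise let $\tilde z_r=0$.
3. With $\dagger$ denoting the pseudoinverse, set
$$\Delta_r\triangleq\bar\rho_rS_\pi^\dagger(p_r)(v_r-g_\pi(p_r)),\qquad p_{r+1}\triangleq p_r+\omega_r(\Delta_r+\tilde z_r).$$

**Assumption 1.** The iterates are bounded, $\omega_r\in[1,\bar\omega]$ for some $\bar\omega<2$, and $\tilde z_r=0$ eventually.

These conditions are contained in [16, Assumption 1]. The last one can be enforced by avoiding finitely many step sizes at each iteration [16, Lemma 5].

When $\tilde z_r=0$, we have $\pi(p_{r+1})\supset\pi(p_r)$. After discarding finitely many iterates, we may therefore suppose that $\tilde z_r=0$, $\pi(p_r)=\pi'$, $V_r=V$ and $\bar\rho_r=\bar\rho$ for all $r$. The diagonal matrix $S_\pi(p_r)$ is positive definite on the coordinate subspace $V$, and so

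$$S_\pi(p_r)\Delta_r=\bar\rho(v_r-g_\pi(p_r)),\qquad x_r\triangleq(I-\bar\rho)(v_r-g_\pi(p_r))\in G_{\pi'}.\tag{3}$$

The inclusion holds because $\tilde z_r=0$ means that $x_r^Tz\le N_{\pi'}(z)$ for all $z$.

**Lemma 1.** *Suppose Assumption 1 holds, and let $\delta_r\triangleq(\Delta_r^TS_\pi(p_r)\Delta_r)^{1/2}$. Then, for some constant $C$,*

$$f_\nu(p_r)-f_\nu(p_{r+1})\ge(1-\bar\omega/2)\delta_r^2,\qquad\|p_{r+1}-p_r\|\le C\delta_r.$$

*Proof.* Apply $d'-d\le(d'^2-d^2)/(2d)$ to each $d_i$ with $i\notin\pi'$, and the subgradient inequality to $\nu$. This gives

$$f_\nu(p_{r+1})-f_\nu(p_r)\le\omega_r(g_\pi(p_r)-v_r)^T\Delta_r+\omega_r^2\delta_r^2/2=-\omega_r(1-\omega_r/2)\delta_r^2.$$

The second claim follows since the $d_i(p_r)$ are bounded, $W_k\Delta_r=0$ for $k\in\pi'$, and $\sum_iW_i^TW_i$ is positive definite. □

### 2.2 Overlap and growth

**Definition 1.** Given an index set $K$, the *profile* of the coordinate $j$ is the vector $((W_k)_{jj})_{k\in K}$. A *block* is a maximal set of coordinates with non-zero, mutually proportional profiles. We denote by $\kappa(K)$ the largest number of blocks on which a single $W_k$, $k\in K$, is non-zero, with $\kappa(\emptyset)\triangleq1$. The *overlap index* is $\kappa\triangleq\max_p\kappa(\pi(p))$.

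Clearly $\kappa(K')\le\kappa(K)\le m$ for $K'\subset K$. Also $\kappa(K)=1$ if the ranges of the $W_k$, $k\in K$, pairwise intersect trivially.

Near its limit, a rescaling will bring Algorithm 1 into the following form, with $\theta_r=1-1/\omega_r$.

**Definition 2.** Let $K\ne\emptyset$ and $\bar\theta\in[0,1/2)$. A *run on $K$ with limit $b$* consists of vectors $z_r,t_r\in\mathbb R^m$ and numbers $\theta_r\in[0,\bar\theta]$ such that $d_{k,r}\triangleq\|W_kz_r\|>0$ for $k\in K$, and

$$z_{r+1}=t_r-\theta_rz_r,\qquad b_r\triangleq\sum_{k\in K}W_k^Ty_{k,r}\to b,\qquad\text{where }y_{k,r}\triangleq W_kt_r/d_{k,r}.$$

In terms of the unit vectors $e_{k,r}\triangleq W_kz_r/d_{k,r}$, a run satisfies

$$W_kz_{r+1}=d_{k,r}(y_{k,r}-\theta_re_{k,r}).\tag{4}$$

The bound on the step sizes enters only through the next lemma.

**Lemma 2.** *Consider a run with $N_K^*(b)>1$ and $\bar\theta\le1/(1+\sqrt{\kappa(K)})$. Then there are $c>2\bar\theta$ and $\epsilon>0$ such that*

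$$N_K(z_r)\ge\epsilon\prod_{s<r}(c-\theta_s)\quad\text{for all }r.\tag{5}$$

*Proof.* On a block $B$ we have $(W_k)_{jj}=w_{kB}\sigma_j$ with $\sigma_j>0$. Multiply the $j$th coordinates of $z_r$ and $t_r$ by $\sigma_j$, and divide $(W_k)_{jj}$ and the $j$th coordinate of $b$ by it. This leaves $W_kz_r$, $y_{k,r}$ and $N_K^*(b)$ unchanged, so we may assume $\sigma_j=1$.

Let a subscript $B$ on a vector of $\mathbb R^m$ denote restriction to $B$. Put $w_B\triangleq\sum_{k\in K}w_{kB}$. For a family $\zeta=(\zeta_B)$ of non-negative numbers, put $n_k(\zeta)\triangleq(\sum_Bw_{kB}^2\zeta_B^2)^{1/2}$. Fix $\zeta\ne0$ maximising

$$\frac{\sum_B(\|b_B\|-\bar\theta w_B)\zeta_B}{\sum_{k\in K}n_k(\zeta)},$$

and call the maximum $\lambda$. The Cauchy–Schwarz inequality gives $\sum_Bw_{kB}\zeta'_B\le\sqrt{\kappa(K)}\,n_k(\zeta')$ for every $\zeta'$. Testing with $\zeta'_B=\|z_B\|$, where $z$ attains $N_K^*(b)$, we get

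$$\lambda\ge N_K^*(b)-\bar\theta\sqrt{\kappa(K)}>\bar\theta.$$

Choose $c\in(2\bar\theta,\lambda+\bar\theta)$.

Consider a block with $\zeta_B>0$, and let $s_B\triangleq\sum_{k:w_{kB}>0}w_{kB}^2/n_k(\zeta)$. Stationarity in $\zeta_B$ gives $\|b_B\|-\bar\theta w_B=\lambda\zeta_Bs_B$. Moreover $\zeta_Bs_B\le w_B$, because $n_k(\zeta)\ge w_{kB}\zeta_B$. Hence $\|b_B\|-\theta_rw_B\ge(\lambda+\bar\theta-\theta_r)\zeta_Bs_B$, and for large $r$,

$$\|(b_r)_B\|-\theta_rw_B\ge(c-\theta_r)\zeta_Bs_B.$$

Now let $s_{B,r}\triangleq\sum_{k\in K}w_{kB}^2/d_{k,r}$ and $\tau_r\triangleq\min\{d_{k,r}/n_k(\zeta)\mid n_k(\zeta)>0\}>0$. Then

$$s_{B,r}(t_r)_B=(b_r)_B,\qquad s_{B,r}\|(z_r)_B\|\le w_B,\qquad s_{B,r}\le s_B/\tau_r.$$

Consequently, for large $r$,

$$\|(z_{r+1})_B\|\ge\frac{\|(b_r)_B\|-\theta_rw_B}{s_{B,r}}\ge(c-\theta_r)\tau_r\zeta_B.$$

As this holds on every block with $\zeta_B>0$, we get $\tau_{r+1}\ge(c-\theta_r)\tau_r$. Since $N_K(z_r)\ge\tau_r\sum_kn_k(\zeta)$, (5) follows. □

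### 2.3 Convergence of the multipliers

The estimate (5) does not yet deflect the iterates, as $c$ may be less than one. We show that it nevertheless forces some of the multipliers $y_{k,r}$ to converge. Throughout this subsection a run is fixed, and diagonality of the $W_k$ is not used.

The first lemma is a case of the known boundedness of scaled projections [12].

**Lemma 3.** *The sequences $\{y_{k,r}\}_r$ are bounded.*

*Proof.* Otherwise, along a subsequence, the normalised tuples $(y_{k,r})_{k\in K}$ converge to some $\bar y\ne0$ with $\sum_kW_k^T\bar y_k=0$. Multiplying by $t_r$ gives $\sum_kd_{k,r}\bar y_k^Ty_{k,r}=0$. But every term with $\bar y_k\ne0$ is eventually positive. □

For $\emptyset\ne L\subset K$, define $b_r(L)\triangleq\sum_{k\in L}W_k^Ty_{k,r}$, as well as the bounded quantities

$$R_r(L)\triangleq\sum_{k\in L}\frac{d_{k,r}}{N_L(z_r)}e_{k,r}^Ty_{k,r}=\frac{b_r(L)^Tz_r}{N_L(z_r)},\qquad D_r(L)\triangleq\sum_{k\in L}\frac{d_{k,r}}{N_L(z_r)}\|y_{k,r}-R_r(L)e_{k,r}\|^2.$$

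**Lemma 4.** *Fix $L$ and $c_0>2\bar\theta$, and let $\gamma_r\triangleq N_L(z_{r+1})/N_L(z_r)$. Along any subsequence on which $b_{r+1}(L)-b_r(L)\to0$, we have:*

*i) $\gamma_r(c_0-R_{r+1}(L))\le(c_0-\theta_r)(c_0-R_r(L))+o(1)$.*

*ii) If $R_r(L)\ge c_0$, then $R_{r+1}(L)\ge R_r(L)+\eta D_r(L)-o(1)$, where $\eta>0$ depends only on $c_0$ and the run.*

*Proof.* Write $R,D,\gamma,\theta$ for the values at $r$, and put $\alpha\triangleq R-\theta$ and $h\triangleq\sqrt{\alpha^2+D}$. Equip tuples indexed by $L$ with the inner product with weights $d_{k,r}/N_L(z_r)$. Then $e=(e_{k,r})$ is a unit vector, and $y=(y_{k,r})$ is the sum of $Re$ and a vector orthogonal to $e$ of squared length $D$. Thus $y-\theta e$ has length $h$.

Let $\hat R\triangleq b_r(L)^Tz_{r+1}/N_L(z_{r+1})$. By (4) and the Cauchy–Schwarz inequality,

$$\gamma\le h,\qquad\gamma\hat R=\langle y,y-\theta e\rangle=h^2+\theta\alpha.$$

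For every $x\ge0$, it follows that

$$\gamma(x-\hat R)\le xh-h^2-\theta\alpha=(x-\theta)(x-R)-(x-2\theta)(h-\alpha)-(h-x+\theta)^2.\tag{6}$$

Here $h\ge\alpha$, and $h$ is bounded by Lemma 3. Furthermore,

$$|R_{r+1}(L)-\hat R|\le N_L^*(b_{r+1}(L)-b_r(L))\to0.$$

Taking $x=c_0$ in (6) proves (i). If $R\ge c_0$, then $\alpha>0$ and $h-\alpha\ge D/(2h)$. Taking $x=R$ then gives $\hat R-R\ge(c_0-2\bar\theta)D/(2h^2)$, which proves (ii). □

Call a subsequence *regular* if along it $y_{k,r}\to\bar y_k$ and $e_{k,r}\to\bar e_k$ for all $k$, and all ratios $d_{k,r}/d_{i,r}$ converge in $[0,\infty]$. Every subsequence has a regular refinement.

A regular subsequence splits $K$ into *levels* $K_1,K_2,\dots$. Within a level the ratios have finite positive limits, and the distances of each level are negligible relative to those of the preceding one. We say that the subsequence is *aligned down to level $j$* if for each $i\le j$ there is $\mu_i>0$ with $\bar y_k=\mu_i\bar e_k$ for all $k\in K_i$.

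**Lemma 5.** *Suppose two regular subsequences have the same levels, and both are aligned down to level $j$. Then they have the same $\mu_i$ and $\bar y_k$ for $i\le j$ and $k\in K_i$. In particular, only finitely many such values $\mu_i$ and $\bar y_k$ occur in the run.*

*Proof.* We use induction on $j$, marking the second subsequence by primes. Let $L\triangleq K_j\cup K_{j+1}\cup\cdots$. By the induction hypothesis, the vector

$$b_L\triangleq\sum_{k\in L}W_k^T\bar y_k=b-\sum_{k\in K\setminus L}W_k^T\bar y_k$$

is the same for both subsequences.

Along the first subsequence, the tuples $(W_kz_r/N_L(z_r))_{k\in L}$ converge. Since the range of a linear map is closed, the limit is $(W_k\zeta)_{k\in L}$ for some $\zeta$ with $N_L(\zeta)=1$. Here $W_k\zeta$ is a positive multiple of $\bar e_k$ for $k\in K_j$, and zero for $k\in L\setminus K_j$. Therefore

$$\mu_j=b_L^T\zeta=\mu_j'\sum_{k\in K_j}\|W_k\zeta\|\,\bar e_k^T\bar e_k'\le\mu_j'.$$

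By symmetry equality holds, and this forces $\bar e_k=\bar e_k'$ on $K_j$. The last claim follows since $K$ has finitely many ordered partitions. □

We also need an elementary form of a standard argument on Lyapunov functions with few critical values; cf. [2].

**Lemma 6.** *Let $\{R_r\}$ be bounded, $D_r\ge0$, $\eta>0$ and $c_0<\limsup R_r$. Suppose that*

*a) $R_{r+1}\ge R_r+\eta D_r-o(1)$ along the indices with $R_r\ge c_0$, and*

*b) only finitely many points $(x,0)$ with $x>c_0$ are cluster points of $\{(R_r,D_r)\}$.*

*Then $R_r$ converges and $D_r\to0$.*

*Proof.* If $R_r$ diverges, take any $x$ with $\max\{c_0,\liminf R_r\}<x<\limsup R_r$. There are infinitely many $r$ with $R_r\ge x>R_{r+1}$. Along them, (a) gives $(R_r-x)+\eta D_r\le o(1)$. Hence $(x,0)$ is a cluster point for an interval of values $x$, contrary to (b). So $R_r$ converges, and then (a) gives $D_r\to0$. □

**Lemma 7.** *Suppose the run satisfies (5) for some $c>2\bar\theta$ and $\epsilon>0$. Then there are $\mu>2\bar\theta$ and $\emptyset\ne H\subset K$ such that, for every $k\in H$, the sequence $y_{k,r}$ converges and $y_{k,r}-\mu e_{k,r}\to0$.*

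*Proof.* *Step 1: the largest distances.* Lemma 4 applies to $L=K$ along the whole sequence. Suppose that $\limsup R_r(K)\le2\bar\theta$, and take $c_0\in(2\bar\theta,c)$. Then $c_0-R_r(K)$ is eventually positive and bounded away from zero. By Lemma 4(i), the numbers $X_r\triangleq(c_0-R_r(K))N_K(z_r)$ satisfy

$$X_{r+1}\le(c_0-\theta_r+o(1))X_r.$$

This contradicts (5). Hence $\limsup R_r(K)>2\bar\theta$.

A regular subsequence on which $(R_r(K),D_r(K))\to(x,0)$ with $x>0$ is aligned down to level 1, with $\mu_1=x$. Lemmas 4(ii) and 5 thus verify the conditions of Lemma 6 for any $c_0\in(2\bar\theta,\limsup R_r(K))$. We conclude that $R_r(K)\to\mu$ for some $\mu>2\bar\theta$, and that $D_r(K)\to0$.

Let $d_{(l),r}$ be the $l$th largest of the $d_{k,r}$. We have shown that the property

$$\min\{1,d_{k,r}/d_{(l),r}\}\,\|y_{k,r}-\mu e_{k,r}\|\to0\quad\text{for all }k\in K\tag{7}$$

holds for $l=1$. From now on, let $l\le\#K$ be the largest index for which it holds. Let $H_r$ consist of the indices of the $l$ largest distances, with ties broken arbitrarily.

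By (4) and Lemma 3, always $d_{k,r+1}\le Cd_{k,r}$. Moreover, along any subsequence on which $y_{k,r}-\mu e_{k,r}\to0$, (4) gives

$$d_{k,r+1}/d_{k,r}=\mu-\theta_r+o(1),\qquad e_{k,r+1}-e_{k,r}\to0,\tag{8}$$

where $\mu-\theta_r>\mu/2$.

*Step 2: separation from the remaining distances.* Suppose $l<\#K$. We claim that $\sigma_r\triangleq d_{(l+1),r}/d_{(l),r}\to0$. Put $L_r\triangleq K\setminus H_r$, $R_r\triangleq R_r(L_r)$ and $D_r\triangleq D_r(L_r)$. Every subsequence has a regular refinement on which the ordering of the distances and the set $H_r$ are constant, and which is of one of two types.

(A) *The ratios $\sigma_r$ tend to zero.* By (7), the relations (8) apply to $k\in H_r$. The other distances grow by at most the factor $C$, so eventually $H_{r+1}=H_r$. Using (7) at $r$ and $r+1$, together with (8), we get $y_{k,r+1}-y_{k,r}\to0$ for $k\in H_r$. Since $b_r$ converges, also $b_{r+1}(L_r)-b_r(L_r)\to0$, so Lemma 4(ii) applies to $R_r$ and $D_r$.

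Furthermore, $H_r=K_1\cup\dots\cup K_{j-1}$ for some $j$. If $(R_r,D_r)\to(x,0)$ with $x>0$, then the subsequence is aligned down to level $j$, with $\mu_1=\dots=\mu_{j-1}=\mu$ and $\mu_j=x$. By Lemma 5, $x$ then belongs to a fixed finite set.

(B) *The ratios $\sigma_r$ are bounded away from zero.* For $k\in L_r$ we have $d_{k,r}/N_{L_r}(z_r)\le d_{k,r}/(\sigma_rd_{(l),r})$. Hence (7) and Lemma 3 give $(R_r,D_r)\to(\mu,0)$. The relations (8) now apply to all the $l+1$ largest distances, so $\sigma_{r+1}$ is also bounded away from zero. The same argument at $r+1$ then gives $R_{r+1}\to\mu$.

Fix $c_0\in(2\bar\theta,\mu)$. The two cases together verify conditions (a) and (b) of Lemma 6 for the whole sequence. If $\sigma_r\not\to0$, then a subsequence of type (B) exists, and $\mu$ is a cluster point of $R_r$. Lemma 6 then yields $(R_r,D_r)\to(\mu,0)$. Since $N_{L_r}(z_r)\le\#K\,d_{(l+1),r}$, this and (7) imply (7) with $l+1$ in place of $l$. That contradicts the choice of $l$, and proves the claim.

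*Step 3: conclusion.* Either $l=\#K$, or $\sigma_r\to0$. In both cases $H_r$ is eventually a fixed set $H$, and $y_{k,r+1}-y_{k,r}\to0$ for $k\in H$, as in (A). Along every regular subsequence, $H$ is a union of leading levels, and these are aligned by (7). By Lemma 5, $(y_{k,r})_{k\in H}$ has finitely many cluster points. A bounded sequence with finitely many cluster points and vanishing increments converges. □

### 2.4 Convergence

We call $\nu$ *definable* if it is definable in an o-minimal expansion of the real field [15]. Semi-algebraic functions are definable. These include all functions built from norms $\|Ap-a\|$ by finite sums and maxima.

**Theorem 1.** *Suppose Assumption 1 holds.*

*i) If $\nu$ is definable, then $\sum_r\|p_{r+1}-p_r\|<\infty$. The iterates thus converge to a point $q$, and $f_\nu(p_r)-f_\nu(q)=o(1/r)$.*

*ii) Let $\nu$ be any finite convex function. If $(p_r,v_r)\to(q,u)$ and $\bar\omega\le1+1/\sqrt{\kappa(\pi(q))}$, then $u\in\partial f(q)\cap\mathcal D\nu(q)$, so $q$ is $\mathcal D$-critical.*

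*iii) Let $\nu$ be definable and $\bar\omega\le1+1/\sqrt\kappa$. If $\nu$ is differentiable at the limit $q$ given by (i), then $q$ is $\mathcal D$-critical, and $f_\nu'(q;z)\ge0$ for every direction $z$.*

*Proof.* (i) By Lemma 1 and boundedness, $f_\nu(p_r)$ decreases to a finite limit $F$. Put $s_r\triangleq f_\nu(p_r)-F$ and $\chi\triangleq1-\bar\omega/2$. If some $s_r=0$, the iterates are eventually constant by Lemma 1.

Otherwise, Lemma 8 in Appendix A gives a positive non-decreasing function $\psi$, with $1/\psi$ integrable near zero, such that $\delta_r\ge\psi(s_r)$ for large $r$. Then

$$\int_{s_{r+1}}^{s_r}\frac{ds}{\psi(s)}\ge\frac{s_r-s_{r+1}}{\psi(s_r)}\ge\chi\delta_r.$$

Hence $\sum_r\delta_r<\infty$, and the path has finite length by Lemma 1. Also $s/\psi(s)\le\int_0^s1/\psi\to0$ as $s\searrow0$, so that

$$\frac1{s_{r+1}}-\frac1{s_r}\ge\frac{s_r-s_{r+1}}{s_r^2}\ge\chi\frac{\psi(s_r)^2}{s_r^2}\to\infty.$$

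This gives $s_r=o(1/r)$.

(ii) Outer semicontinuity gives $u\in\mathcal D\nu(q)$. We have $\Delta_r\to0$ and $\pi'\subset\pi(q)$. Let $K_0\triangleq\pi(q)\setminus\pi'$, and

$$y_{i,r}\triangleq W_i(p_r+\Delta_r-a_i)/d_i(p_r)\qquad(i\notin\pi').$$

By (3), $\sum_{i\notin\pi'}W_i^Ty_{i,r}=g_\pi(p_r)+S_\pi(p_r)\Delta_r=v_r-x_r$. The sum of the terms with $i\notin\pi(q)$ tends to $g_\pi(q)$. Hence

$$\sum_{k\in K_0}W_k^Ty_{k,r}+x_r\to u-g_\pi(q).$$

For $k\in K_0$ we have $W_ka_k=W_kq$. As $p_r+\Delta_r-q\in V$ and $W_k$ is diagonal, the sum over $K_0$ lies in $V$. On the other hand $x_r\in G_{\pi'}\subset V^\perp$, so both parts converge separately. By (2), it suffices to prove the following claim for $K=K_0$:

$$\text{if }K\subset K_0\text{ and }\sum_{k\in K}W_k^Ty_{k,r}\to b,\text{ then }b\in G_K.$$

We use induction on $\#K$, the empty case being trivial. Set

$$\theta_r\triangleq1-\frac1{\omega_r},\qquad z_r\triangleq\frac{p_r-q}{\prod_{s<r}\omega_s},\qquad t_r\triangleq\frac{p_r+\Delta_r-q}{\prod_{s<r}\omega_s}.$$

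This is a run on $K$ with limit $b$, and its multipliers are the above $y_{k,r}$. Moreover $\bar\theta\triangleq1-1/\bar\omega\le1/(1+\sqrt{\kappa(K)})$.

Suppose $b\notin G_K$. Then $N_K^*(b)>1$, and Lemmas 2 and 7 provide $\mu$ and $H$. For $k\in H$, (8) gives

$$\frac{d_k(p_{r+1})}{d_k(p_r)}=\omega_r(\mu-\theta_r)+o(1)=1+\omega_r(\mu-1)+o(1).$$

Since $0<d_k(p_r)\to0$, we must have $\mu\le1$. The $y_{k,r}$ with $k\in H$ converge to vectors of length $\mu$, so the sum over $H$ converges to an element of $G_H$. The sum over $K\setminus H$ then converges too, and its limit lies in $G_{K\setminus H}$ by induction. Thus $b\in G_K$, a contradiction.

(iii) Differentiability at $q$ and convexity imply $v_r\to\nabla\nu(q)$. By (ii), $\nabla\nu(q)\in\partial f(q)$, whence $f_\nu'(q;z)=f'(q;z)-\nabla\nu(q)^Tz\ge0$. □

**Remark 1.** The bound $\bar\omega\le1+1/\sqrt m$ is sufficient for all data sets. In particular, the step size $1.5$ used in the experiments of [16] is covered for every pattern of missing data when $m\le4$. For $\nu=0$, part (iii) gives convergence to a spatial median.

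## 3 Applications: clustering

Problems with $s$ centres $\bar p=(p^1,\dots,p^s)$ take the form (1) when every vertex is copied once for each centre [16, Section 3.2]. The convex part is then $\sum_{i,j}d_i(p^j)$. Coordinates of different centres have profiles with disjoint supports. The overlap index of the copied data is therefore that of the original data, whatever the value of $s$.

The scalarised bi-objective problem of [16, Section 3.2] has $\nu(\bar p)=\lambda\sum_{j,l}\|p^j-p^l\|$ with $\lambda\ge0$. This function is semi-algebraic, and differentiable wherever the centres are distinct. Theorem 1 therefore gives the following.

**Corollary 1.** *Under Assumption 1, the iterates for the bi-objective problem converge. If $\bar\omega\le1+1/\sqrt\kappa$ and the limiting centres are distinct, then all directional derivatives of the objective at the limit are non-negative.*

The multisource Weber problem minimises $\sum_i\min_jd_i(p^j)$. It corresponds to the semi-algebraic function $\nu(\bar p)=\sum_i\max_j\sum_{l\ne j}d_i(p^l)$. A vertex is *disputed* if it has more than one closest centre. The next result strengthens [16, Corollary 3], where convergence is a hypothesis and the data may not overlap.

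**Corollary 2.** *For the multisource Weber problem, suppose that $\omega_r\in[1,\bar\omega]$ with $\bar\omega<2$, and that $\tilde z_r=0$ eventually. Then the iterates converge. If $\bar\omega\le1+1/\sqrt\kappa$, the limit is a local minimiser or has a disputed vertex.*

*Proof.* We first check boundedness. By the subdifferential rule for maxima, the $j$th component of a subgradient of $\nu$ lies in $\sum_i(1-\lambda_{j,i})\partial d_i(p^j)$ for some $\lambda_{j,i}\in[0,1]$. Once $\tilde z_r=0$, each coordinate $x$ of $p^j$ is therefore either left unchanged or replaced by

$$x'=x-\omega_r\sum_i\lambda_{j,i}\sigma_i(x-\alpha_i).$$

Here $\alpha_i$ is the corresponding coordinate of $a_i$, and the $\sigma_i\ge0$ sum to one. With $A\triangleq\max_i\|a_i\|$, this gives $|x'|\le|1-\sigma||x|+\sigma A$ for some $\sigma\in[0,\bar\omega]$. The right-hand side is convex in $\sigma$. Checking the endpoints shows that any bound $|x|\le B$ with $B\ge\bar\omega A/(2-\bar\omega)$ is preserved. Assumption 1 thus holds, and Theorem 1(i) gives convergence.

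Suppose each $a_i$ has a unique closest centre $j(i)$ at the limit. Near the limit, $\nu(\bar p)=\sum_i\sum_{l\ne j(i)}d_i(p^l)$, and all these distances are positive. So $\nu$ is differentiable there, and the objective agrees locally with the convex function $\sum_id_i(p^{j(i)})$. Local minimality now follows from Theorem 1(iii). □

## 4 Counterexamples

We first show that the bound on the step sizes is sharp up to $O(1/\kappa)$. In the example, each step nearly cancels the largest coordinate, and the coordinates take this role in turn.

We use the local stable manifold theorem in the following form, which needs neither invertibility nor hyperbolicity; see [7, Section 5]. Through a fixed point of a smooth map there passes a $C^1$ manifold tangent to the sum of the generalised eigenspaces of the Jacobian with eigenvalues of modulus less than one. Orbits that start on it close enough to the fixed point stay close, and converge to the fixed point.

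**Theorem 2.** *Let $m\ge5$ and $1+1/(\sqrt m-1)<\omega<2$. There are data with $\kappa=m$ and an initial point such that Algorithm 1, with $\nu=0$ and $\omega_r\equiv\omega$, satisfies Assumption 1 and converges to a point that does not minimise $f$.*

*Proof.* We have $\theta\triangleq1-1/\omega>1/\sqrt m$. Fix $\epsilon>0$ so small that $\beta_0\triangleq\theta(1+\epsilon)>\epsilon+1/\sqrt m$. For $\beta$ near $\beta_0$, consider

$$f(p)=\|p\|+\epsilon\sum_{j=1}^m|p_j|+\beta\sum_{j=1}^m|p_j-1|,$$

where subscripts now denote coordinates. For $K=\pi(0)$, every coordinate is a block of its own, so $\kappa=m$. The origin is not a minimiser, since the derivative there in the direction $(1,\dots,1)$ is $\sqrt m+m(\epsilon-\beta)<0$.

On $(0,1)^m$ no distance vanishes. Write $p=s\xi$ with $\xi_1=1$. One step of the algorithm multiplies $p_j$ by

$$M_j(s,\xi,\beta)\triangleq1-\omega\,\frac{\xi_j/\|\xi\|+\epsilon-\beta}{\xi_j/\|\xi\|+\epsilon+\beta s\xi_j/(1-s\xi_j)}.$$

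This expression is smooth near $s=0$, $\xi=(1,0,\dots,0)$, $\beta=\beta_0$. With indices modulo $m$, consider the equations

$$\xi_{j+1}M_{j+1}(0,\xi,\beta)=\tau\xi_j\qquad(j=1,\dots,m)\tag{9}$$

in the unknowns $\xi_2,\dots,\xi_m,\beta$. For $\tau=0$ they are solved by $\xi=(1,0,\dots,0)$ and $\beta=\beta_0$. The Jacobian there is diagonal, with $m-1$ entries $\omega\theta/\epsilon$ and one entry $\omega/(1+\epsilon)$. The implicit function theorem thus gives a nearby solution $(\xi^*,\beta)$ for some small $\tau\in(0,1)$. As $M_2,\dots,M_m$ remain positive, (9) shows successively that all $\xi_j^*>0$. We fix this $\beta$.

Let $\Phi$ be one step of the algorithm followed by the shift $p\mapsto(p_2,\dots,p_m,p_1)$. In the coordinates $(s,\xi_2,\dots,\xi_m)$ it reads

$$s'=s\,\xi_2M_2,\qquad\xi_j'=\frac{\xi_{j+1}M_{j+1}}{\xi_2M_2}.$$

By (9), $\Phi$ is smooth near $(0,\xi^*)$ and fixes this point. The first row of its Jacobian there is $(\tau,0,\dots,0)$. The coordinate functional $s$ is therefore a left eigenvector for $\tau$, and cannot vanish on the whole generalised eigenspace of $\tau$. Consequently the stable manifold contains points with $s>0$ arbitrarily close to $(0,\xi^*)$.

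Along the orbit of a sufficiently close such point, $s$ and $\xi$ remain positive, $s\xi\in(0,1)^m$, and $s\to0$. Since the algorithm commutes with the shift, its iterates are cyclic shifts of these points $s\xi$. They satisfy Assumption 1 and converge to the origin. □

**Remark 2.** Any two of the ranges $\mathcal R(W_i)$ in this example are nested or intersect trivially. It is asserted in [16, Remark 6] that the convergence theorem of that paper extends to such data with no further restriction on the step sizes. Theorem 2 shows that this extension does not hold.

The next example shows that convergence of the subgradients in Theorem 1(ii), and differentiability in Theorem 1(iii), cannot be omitted, even for $\kappa=1$.

**Example 1.** Fix any constant step size $\omega\in(1,2)$, and let $\theta\triangleq1-1/\omega$ and $\tau\triangleq(\omega-1)/2$. In $\mathbb R^3$, take

$$f(p)=\sum_{j=1}^3\big(|p_j+1|+|p_j|+|p_j-1|\big),\qquad\nu(p)=\max\{2p_1+\theta p_2+\tfrac\theta2p_3,\ \theta p_1+2p_2-\tfrac\theta2p_3\}.$$

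The data do not overlap, and $f_\nu(p)\ge\|p\|_1$. When $0<|p_j|<1$, a step with subgradient $v$ multiplies $p_j$ by

$$1-\omega\,\frac{1-v_j\operatorname{sgn}p_j}{1+2|p_j|/(1-p_j^2)}.$$

Consider the region $0<|p_3|<\epsilon$, $0<p_1,p_2<\theta|p_3|/2$. There the sign of $p_3$ determines the active piece of $\nu$. For small $\epsilon$, the factor for $p_3$ lies in $[-2\tau,-\tau/2]$, so the pieces alternate. Of $p_1$ and $p_2$, the one with $v_j=2$ has a factor in $(1,3)$, and the one with $v_j=\theta$ has a factor in $(0,3\epsilon)$.

Thus, for $j=1,2$, the ratio $p_j/|p_3|$ is multiplied by at most $6/\tau$ in one step, and by at most $36\epsilon/\tau^2$ in two steps. Take $\epsilon<\tau^2/36$. Starting anywhere in the open set $0<|p_3|<\epsilon$, $0<p_1,p_2<\theta\tau|p_3|/12$, the iterates then stay in the region and converge to zero. However, $\partial f(0)=[-1,1]^3$, whereas $v_1+v_2=2+\theta$ for every $v\in\partial\nu(0)$. The limit is not $\mathcal D$-critical for any choice of $\mathcal D\nu$.

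## 5 Non-diagonal weights and final remarks

Terms such as $\|p^j-p^l\|$ in the convex part, as in multifacility location, require non-diagonal matrices. Our argument covers these as long as no distance becomes exactly zero.

**Theorem 3.** *Let the $W_i$ be arbitrary non-zero matrices with $m$ columns and $\bigcap_i\ker W_i=\{0\}$. There is $\omega^*>1$, depending only on these matrices, with the following property. If Assumption 1 holds and $\pi(p_r)=\emptyset$ for all $r$, then all conclusions of Theorem 1 hold, with the step size bounds in (ii) and (iii) replaced by $\bar\omega\le\omega^*$.*

*Proof.* Now $V=\mathbb R^m$ and $S_\pi(p_r)$ is invertible, so (3) holds with $x_r=0$. The splitting along $V$ and $V^\perp$ in the proof of Theorem 1(ii) is trivial. The only other use of diagonality is in Lemma 2. We replace it by Lemma 9 of Appendix B, choosing $\omega^*>1$ with $2(1-1/\omega^*)<\min_Kc_K$. □

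Two questions are not settled here. The first is the exact step size threshold. For $\kappa\ge5$ we have only located it between $1+1/\sqrt\kappa$ and $1+1/(\sqrt\kappa-1)$, and for $\kappa=2,3,4$ we do not know whether every $\bar\omega<2$ is safe. The second is whether the limit is always critical for a non-differentiable definable $\nu$ when $\omega_r\equiv1$, a case that Example 1 does not cover.

## A A gradient inequality in the Weiszfeld metric

We use the following standard facts on o-minimal structures; see [15].

- Sets and functions given by first-order formulae in definable ones are definable.
- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of non-empty sets has a definable selection.
- A definable real function on $(0,s_0)$ is $C^1$, monotone and of constant sign (possibly zero) once $s_0$ is decreased.

Let $M\triangleq\{p\mid\pi(p)=\pi',\ \|p\|\le C\}$, with $C$ so large that $M$ contains the iterates. For $p\in M$, define

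$$\delta(p,v)\triangleq\max\{(g_\pi(p)-v)^Tz\mid z\in V,\ z^TS_\pi(p)z\le1\}.$$

By (3), $\delta(p_r,v_r)=\delta_r$. The proof below follows the idea of [9]. It works because bounded definable curves have finite length also in the singular metric $S_\pi$.

**Lemma 8.** *Let $\nu$ be definable and $F\in\mathbb R$. There are $s_0>0$ and a non-decreasing $\psi:(0,s_0)\to(0,\infty)$, with $1/\psi$ integrable, such that*

$$\delta(p,v)\ge\psi(f_\nu(p)-F)$$

*whenever $p\in M$, $v\in\partial\nu(p)$ and $0<f_\nu(p)-F<s_0$.*

*Proof.* For small $s_0$, the interval $(F,F+s_0)$ is either disjoint from $f_\nu(M)$ or contained in it. In the first case the claim is vacuous. In the second, define

$$\psi(s)\triangleq\inf\{\delta(p,v)\mid p\in M,\ v\in\partial\nu(p),\ f_\nu(p)=F+s\}.$$

This function is definable. Select definably an admissible pair $(p(s),v(s))$ with

$$\delta(p(s),v(s))<2\max\{\psi(s),s\}.$$

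Let $x_{ij}(s)$ be the $j$th coordinate of $W_i(p(s)-a_i)$. After decreasing $s_0$, the curve $p$ is $C^1$, and each of the functions $x_{ij}$, $\psi$ and $\psi(s)-s$ is monotone and of constant sign.

We have $\dot p\in V$, and $f\circ p$ has derivative $g_\pi(p)^T\dot p$. Thus $\nu(p(s))=f(p(s))-F-s$ is differentiable too. Its derivative is $v^T\dot p$, since $s'\mapsto\nu(p(s'))-v(s)^Tp(s')$ is minimal at $s'=s$. Differentiating $f_\nu(p(s))=F+s$ and using $d_i(p)\ge|x_{ij}|$, we obtain

$$1=(g_\pi(p)-v)^T\dot p\le\delta(p,v)\,(\dot p^TS_\pi(p)\dot p)^{1/2}\le2\max\{\psi(s),s\}\sum_{x_{ij}\not\equiv0}\frac{|\dot x_{ij}|}{\sqrt{|x_{ij}|}}.$$

Each term of the sum is the absolute derivative of the bounded monotone function $2\sqrt{|x_{ij}|}$, and so is integrable. Hence $1/\max\{\psi(s),s\}$ is integrable. Since $1/s$ is not, we must have $\psi(s)>s$, and $1/\psi$ is integrable. If $\psi$ is non-increasing, we replace it by the constant $\psi(s_0/2)$ and halve $s_0$. □

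## B Growth for non-diagonal weights

**Lemma 9.** *For arbitrary non-zero matrices $W_k$, $k\in K$, there is $c_K>0$ such that every run on $K$ with $N_K^*(b)>1$ and $2\bar\theta<c_K$ satisfies (5) with $c=c_K$.*

*Proof.* Projecting $z_r$ and $t_r$ orthogonally, we may work in $E_K$. For positive weights $d=(d_k)$, the operator $S_d\triangleq\sum_{k\in K}W_k^TW_k/d_k$ is positive definite on this space.

We claim that every non-zero $x\in E_K$ has an $\epsilon(x)>0$ such that

$$x^Tt\ge2\epsilon(x)N_K(t)\quad\text{for all }d\text{ and }t=S_d^{-1}x.$$

Otherwise there are weights $d^j$ for which $t^j\triangleq S_{d^j}^{-1}x$ satisfies $t^j/N_K(t^j)\to t^*\ne0$ with $x^Tt^*=0$. But $x^Tt^*=\sum_k(W_kt^j)^TW_kt^*/d_k^j$ is positive for large $j$. This proves the claim.

Cover the unit sphere of $N_K^*$ by finitely many open $N_K^*$-balls with centres $x$ on the sphere and radii $\epsilon(x)$. Let $c_K$ be the smallest of these radii.

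Now consider a run as in the statement. For all large $r$, the point $b_r/N_K^*(b)$ lies in one fixed ball of the cover, with centre $x$. Let $d=(d_{k,r})_k$ and $t=S_d^{-1}x\ne0$. As $S_dt_r=b_r$, we have

$$x^Tt_r=b_r^Tt\ge N_K^*(b)\big(x^Tt-\epsilon(x)N_K(t)\big)\ge c_KN_K(t).$$

Also $|x^Tz_r|=|\sum_ke_{k,r}^TW_kt|\le N_K(t)$. Therefore

$$x^Tz_{r+1}\ge(c_K-\theta_r)N_K(t)\ge(c_K-\theta_r)|x^Tz_r|,$$

and the middle term is positive. Since $N_K(z_r)\ge x^Tz_r$, (5) follows. □
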